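# Distributed min-max optimization at the optimal rate with $O(\sqrt N)$ active nodes per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ processors must minimize the peak, over $S$ time slots, of the sum of their convex loads, each subject to private constraints. Notarnicola, Franceschelli and Notarstefano proved asymptotic convergence of a dual subgradient method in which every node works at every iteration. For the same class of problems we give a method that satisfies their conclusions almost surely and has expected error $O(NR\log S/t)$ after $t$ iterations, where $R$ bounds the range of a local load. On a graph of diameter $D$ an iteration takes $O(D)$ rounds and, after a start-up phase, only $O(\sqrt N)$ nodes solve a local problem. With another value of one parameter, an iteration uses only $O(\sqrt{ND})$ messages. We prove that, for long horizons and high accuracy, each of these three costs is optimal up to an absolute constant, even among randomized algorithms with arbitrary local computation. Thus the fewest possible rounds can be attained together with the fewest possible local solves, or together with the fewest possible messages.

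## I. Introduction

Heaters, batteries and other flexible devices can shift their consumption in time. Demand side management uses this freedom to lower the peak of the total demand. The resulting min-max problem is coupled across devices by its cost and across time slots by the constraints of each device.

Notarnicola, Franceschelli and Notarstefano [1] solve it by letting each node minimize a local peak, corrected by variables exchanged with its neighbors. Their main theorem, proved in [2], says that the sum of the local costs tends to the optimum and that all limit points of the local solutions are optimal. It gives no rate. The approach was extended to general coupling constraints in [3] and to random graphs in [4].

To compare quantitative results, write the target error as $\varepsilon NR$. Multiplicative price updates [5] need $O(\varepsilon^{-2}\log S)$ iterations. The methods of [6], [7] communicate $O(1/\varepsilon)$ times, but their bounds involve Euclidean norms, which here cost a factor $\sqrt S$. Recent work on coupled affine constraints [8], [9] is also Euclidean. The methods in [6]–[9] keep all nodes active.

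Sampling reduces the work. Applied to the dual problem, the bound of Woodworth and Srebro [10] gives $\tilde O(N+\sqrt{NS}/\varepsilon)$ proximal steps. It rests on Katyusha [11], which tolerates mini-batches of size $\sqrt N$; see [12] for a primal-dual method. For explicit box-constrained linear problems, Sherman's area convexity [13] removes the polynomial dependence on the dimension, using full updates. Sidford and Tian [14] obtained coordinate methods for those problems and noted that they give up the parallelism of [13].

Lower bounds on rounds or local steps have typically restricted the form of the iterates [15], [16] or the oracle [10]. Unrestricted bounds such as those in [17] concern the total number of bits.

This paper makes two contributions. The first is an algorithm that reaches error $\varepsilon NR$ in $O(D\varepsilon^{-1}\log S)$ rounds while using, according to one parameter, either

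$$O\big(N\log N+\sqrt N\,\varepsilon^{-1}\log S\big)\ \text{local solves}\qquad\text{or}\qquad O\big(N\log N+\sqrt{ND}\,\varepsilon^{-1}\log S\big)\ \text{messages}.$$

It therefore has the logarithmic dependence on $S$, the $\sqrt N$ saving in work and the full parallelism at once. The second contribution is a matching lower bound for each of the three costs, including the factor $\log S$.

The iteration differs from that of [1], and it asks more of the network. It uses a spanning tree whose root sees aggregate loads, and it needs $N$ and $R$. The lower bounds apply with or without such a root.

Several ingredients are borrowed. The pairing of entropy with a price-weighted quadratic is Sherman's [13], and the optimistic price step follows [18]. The estimator is that of SAGA [19], whose link to primal-dual extrapolation appears in [12]. The pull toward past iterates is a form of negative momentum [11], [20]. What lets them work together is that we write the nodes' step in dual averaging form [21]. A node's response then depends on two broadcast vectors only, so it can sleep and later answer as if it had taken part in every iteration. The lower bounds use round elimination [22], [23], secret sharing [24] and Newman's sampling argument [25].

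Section II collects preliminaries, and Section III states the problem and the algorithm. Section IV proves the convergence theorem, and Section V proves the lower bounds.

## II. Preliminaries

### A. Prices and Divergences

Products, powers and inequalities of vectors are componentwise, and logarithms are natural. For probability vectors $\mu,\nu\in\mathbb R^S$ let

$$\|u\|_\mu^2=\langle\mu,u^2\rangle,\qquad H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2^2 .$$

Recall that $H(\mu,\nu)\le \mathrm{KL}(\mu\|\nu)$. With $e=|\sqrt\mu-\sqrt\nu|$ we have $\mu\le2\nu+2e^2$ and $|\mu-\nu|\le2\sqrt\mu\,e+e^2$. Hence, for $|u|\le\alpha$ and $\eta>0$,

$$\|u\|_\mu^2\le2\|u\|_\nu^2+2\alpha^2H(\mu,\nu),\tag{1}$$

$$\langle|\mu-\nu|,|u|\rangle\le\eta\|u\|_\mu^2+(\eta^{-1}+\alpha)H(\mu,\nu).\tag{2}$$

Fix $\beta=5000$. Constants are not optimized in this paper. Let $\Phi(W)=\beta\log\sum_se^{W_s/\beta}$, and let $\mathrm{sm}(W)$ be the probability vector proportional to $e^{W/\beta}$. Substitution gives

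$$\Phi(W')=\Phi(W)+\langle \mathrm{sm}(W),W'-W\rangle+\beta\,\mathrm{KL}\big(\mathrm{sm}(W)\,\|\,\mathrm{sm}(W')\big).\tag{3}$$

### B. Averaging over the Past

Sequences are extended by $u_k=u_0$ for $k<0$. Given $\theta\in(0,1]$, define for $j\ge1$

$$\pi_j=(1-\theta)\mathbf 1_{\{j=1\}}+\theta^2(1-\theta)^{j-1},\qquad(\Pi u)_k=\sum_{j\ge1}\pi_ju_{k-j},\qquad\Delta u=u-\Pi u .$$

The weights sum to one, $\pi_1\ge3/4$, and $\sum_jj\pi_j\le2$. Evaluating $\Pi u$ requires only one running average:

$$(\Pi u)_k=(1-\theta)u_{k-1}+\theta\tilde u_{k-1},\qquad\tilde u_k=(1-\theta)\tilde u_{k-1}+\theta u_k,\qquad\tilde u_0=u_0.\tag{4}$$

If $u\ge0$ and $u_0=0$, then $\sum_{k=1}^t(\Pi u)_k\le\sum_{k=1}^tu_k$. We use this without further mention.

**Lemma II.1.** If $u_k\le u_0+\alpha$ for all $k\ge0$, then $\sum_{k=1}^t(\Delta u)_k\le2\alpha$.

*Proof.* We have $\sum_{k=1}^t(u_k-u_{k-j})=\sum_{l=0}^{j-1}(u_{t-l}-u_0)\le j\alpha$. Multiply by $\pi_j$ and sum. ∎

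## III. Problem Set-up and Distributed Optimization Algorithm

### A. Distributed min-max optimization set-up

Let $N,S\ge2$. The nodes communicate over a connected undirected graph of diameter at most $D<N$, and $\mathcal N_i$ is the neighborhood of node $i$. As in [1], node $i$ holds a nonempty compact convex set $X_i\subset\mathbb R^S$ and convex functions $g_{is}:\mathbb R\to\mathbb R$. Write $g^i(x)=(g_{is}(x_s))_s$. The problem is

$$P^\star=\min_{x^i\in X_i}P(x),\qquad P(x)=\max_{s}\sum_{i=1}^Ng_{is}(x^i_s).\tag{5}$$

Given edge variables $\lambda^{ij}\in\mathbb R^S$, the local problem of [1] is

$$\min_{x^i\in X_i,\ \rho^i}\ \rho^i\qquad\text{subj. to}\qquad g^i(x^i)+\sum_{j\in\mathcal N_i}(\lambda^{ij}-\lambda^{ji})\le\rho^i\mathbf 1.\tag{6}$$

The edge variables cancel when the constraints are summed, so the solutions always satisfy

$$P^\star\le P(x)\le\sum_i\rho^i.\tag{7}$$

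In [1] the $\lambda^{ij}$ follow a subgradient recursion with diminishing steps. Theorem IV.4 there states that $\sum_i\rho^i(t)\to P^\star$ and that the limit points of $x(t)$ solve (5). We keep (6) as the output step and change how the $\lambda^{ij}$ are found.

Let $R>0$ be such that, for each $i$, all entries of $g^i$ on $X_i$ lie in one interval of length $R$. Such an $R$ exists by compactness. In Sections III-B and IV we subtract a constant at each node and divide by $R$, so that $0\le g^i\le1$ on $X_i$. The set

$$Y_i=\{y:\ g^i(x)\le y\le\mathbf 1\text{ for some }x\in X_i\}\subset[0,1]^S$$

is then compact and convex.

### B. Algorithm description

Fix a breadth-first spanning tree and an integer $c\in[1,N]$. The one-time cost of building the tree is not counted. List the nodes in depth-first preorder of this tree and cut the list into $n=\lceil N/c\rceil$ consecutive *groups* of size $c$. The last group is filled up with fictitious nodes of zero load. Write $\operatorname{avg}_i=\frac1{nc}\sum_i$, and note that $nc<2N$. Set

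$$b_k=\min\Big\{n,\Big\lceil\frac{2n}{\min\{k,\sqrt n\}}\Big\rceil\Big\},\qquad m_k=\frac n{b_k},\qquad b=\min\{n,\lceil2\sqrt n\rceil\},\qquad\theta=\frac bn .$$

The batch size $b_k$ decreases from $b_1=n$ to $b$, and $b_k>b$ only if $k<\sqrt n$.

Informally, the root announces a current price $\mu_k$ and an accumulated price $M_k$. A few groups respond with load profiles. From these the root estimates the mean load and half the mean squared load of the whole network, and it updates a score $W_k$ that determines the next price.

> **Distributed Algorithm: Sampled Min-Max Pricing**
>
> **Processor states:** node $i$ stores its latest response $z^i$. The root stores $M,W,\hat a,\hat h$, the averages (4) that it needs, and the sums of $z^i$ and $(z^i)^2$. All are zero at $k=0$.
>
> **Evolution**, for $k=1,2,\dots$
>
> **Compute** at the root
> $$\mu_k=\mathrm{sm}\big((\Pi W)_k+\hat a_{k-1}\big),\qquad M_k=(\Pi M)_k+\mu_k .$$
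>
> **Send** $(M_k,\mu_k)$ down the tree to a fresh uniformly random set of $b_k$ groups.
>
> **Solve**, at each node $i$ of these groups,
> $$\min_{x\in X_i}\ \langle M_k,g^i(x)\rangle+\tfrac12\|g^i(x)\|_{\mu_k}^2,\tag{8}$$
> and set $z^i_k=g^i(x)$ at a minimizer. All other nodes keep $z^i_k=z^i_{k-1}$.
>
> **Gather** the changes of $z^i$ and $(z^i)^2$, adding them up along the tree.
>
> **Update** at the root
> $$\hat a_k=\operatorname{avg}_i\big[z^i_{k-1}+m_k(z^i_k-z^i_{k-1})\big],$$
> $$\hat h_k=\tfrac12\operatorname{avg}_i\big[(z^i_{k-1})^2+m_k\big((z^i_k)^2-(z^i_{k-1})^2\big)\big],$$
> $$W_k=(\Pi W)_k+\hat a_k-(\Delta\hat h)_k .$$
>
> **Output**, executed only when requested after an iteration $t$: node $i$ forms
> $$\bar y^i(t)=\frac1t\sum_{k=1}^t\big[z^i_{k-1}+m_k(z^i_k-z^i_{k-1})\big].\tag{9}$$
> If $j$ is the parent of $i$, then $\lambda^{ij}(t)$ is minus the sum of $\bar y^l(t)$ over the subtree of $i$. All other edge variables are zero. Each node solves (6) and obtains $(x^i(t),\rho^i(t))$.

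The batches do not depend on the data, so the nodes may read them from shared random bits. While a node sleeps its summand in (9) is constant, so it can bring that sum up to date on waking.

## IV. Algorithm Analysis

The analysis follows the responses that all nodes would give, whether or not they are active. We derive one inequality for the nodes and one for the prices. Both gain from movement of the iterates, and this gain pays for the sampling noise.

Let $y^i_k$ be the profile $g^i(x)$ that node $i$ would obtain from (8) at iteration $k$. Since $M_k\ge0$ and $\mu_k>0$, the function $\langle M_k,y\rangle+\frac12\|y\|^2_{\mu_k}$ is strictly convex and increasing on $[0,1]^S$. Thus $y^i_k$ is its unique minimizer over $Y_i$. We use only the weaker property

$$y^i_k\in Y_i,\qquad\langle M_k+\mu_ky^i_k,\ y-y^i_k\rangle\ge-\delta_k\quad\text{for all }y\in Y_i,\qquad\delta_k=\frac1{20k^2}.\tag{10}$$

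For $k\le0$ let $\mu_k$ be uniform, $y^i_k=0$ and $\delta_k=0$. The inequality in (10) then holds trivially. Put

$$a_k=\operatorname{avg}_iy^i_k,\qquad h_k=\tfrac12\operatorname{avg}_i(y^i_k)^2,\qquad\xi_k=\hat a_k-a_k,\qquad\zeta_k=\hat h_k-h_k .$$

Let $\mathcal F_k$ be generated by the first $k$ batches. Then $\mu_k$, $M_k$ and $y^i_k$ are $\mathcal F_{k-1}$-measurable. The error $\xi_k$ is the batch mean of $y^i_k-z^i_{k-1}$ minus its mean over all nodes, and $\zeta_k$ is the same for half the squares. Therefore

$$\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0,\qquad|\xi_k|\le2,\qquad|\zeta_k|\le1,\qquad|\hat a_k|\le2,\qquad|\hat h_k|\le1 .$$

Movement and noise are measured by

$$\mathcal Y_t=\sum_{k=1}^t\sum_j\pi_j\operatorname{avg}_i\|y^i_k-y^i_{k-j}\|^2_{\mu_k},\qquad\mathcal H_t=\sum_{k=1}^t\sum_j\pi_jH(\mu_k,\mu_{k-j}),$$

$$\mathcal V_t=\sum_{k=1}^t\big(\|\xi_k\|^2_{\mu_k}+\|\zeta_k\|^2_{\mu_k}\big).$$

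Finally, let $p^\star=P^\star/(nc)$ and $G_t=\max_s\sum_{k=1}^t\hat a_{k,s}-tp^\star$. The first lemma reduces the task to bounding $G_t$.

**Lemma IV.1.** For every $t\ge1$, $\ 0\le\sum_i\rho^i(t)-P^\star\le nc\,G_t/t$.

*Proof.* We first check that $m_{k+1}\le m_k+1$. This is clear if $b_{k+1}=b_k$. Otherwise $k<\sqrt n$, $b_{k+1}\ge2n/(k+1)$ and $b_k\le2n/k+1$. Then $m_{k+1}\le(k+1)/2$, while $m_k\ge k/2-k^2/(4n)\ge k/2-1/4$.

In the sum in (9), the coefficient of $z^i_0$ is $1-m_1=0$. That of $z^i_k$ is $1+m_k-m_{k+1}\ge0$ for $0<k<t$, and that of $z^i_t$ is $m_t$. The coefficients add up to $t$. All nodes are active at $k=1$, so $z^i_k\in Y_i$ for $k\ge1$. Hence $\bar y^i(t)\in Y_i$.

The correction term in (6) equals $-\bar y^i(t)$ at a non-root node, so $\rho^i(t)\le0$ there. At the root it equals the sum of $\bar y^l(t)$ over the other nodes. The root's cost is therefore at most

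$$\max_s\sum_l\bar y^l_s(t)=\frac{nc}t\max_s\sum_{k=1}^t\hat a_{k,s}.$$

The lower bound is (7). ∎

**Lemma IV.2.** For every $t$,

$$\sum_{k=1}^t\langle\mu_k,\ a_k-(\Delta h)_k\rangle\le tp^\star+1-\tfrac14\mathcal Y_t+5\mathcal H_t .$$

*Proof.* Fix a solution of (5) and a node, whose index we drop. Let $y^\star$ be its load in that solution and let $\Psi_k=\langle M_k,y_k-y^\star\rangle$. Then $\Psi_0=0$, and (10) gives

$$\Psi_k\le\langle\mu_k,y_k(y^\star-y_k)\rangle+\delta_k\le\tfrac14+\tfrac1{20}.$$

Inside sums over $j$ write $l=k-j$ and $d=y_k-y_l$. The recursion for $M_k$, followed by (10) at time $l$, gives

$$\langle\mu_k,y_k-y^\star\rangle=(\Delta\Psi)_k-\sum_j\pi_j\langle M_l,d\rangle\le(\Delta\Psi)_k+\sum_j\pi_j\big(\langle\mu_l,y_ld\rangle+\delta_l\big).$$

Now $y_ld=\frac12(y_k^2-y_l^2)-\frac12d^2$ and $|y_ld|\le|d|\le1$. By (2) with $\eta=1/4$,

$$\langle\mu_l,y_ld\rangle\le\langle\mu_k,y_ld\rangle+\langle|\mu_k-\mu_l|,|d|\rangle\le\tfrac12\langle\mu_k,y_k^2-y_l^2\rangle-\tfrac14\|d\|^2_{\mu_k}+5H(\mu_k,\mu_l).$$

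Sum over $k$ and average over the nodes. By Lemma II.1, the terms in $\Psi$ and $\delta$ contribute at most $0.6+\sum_k\delta_k\le1$. Finally, $\langle\mu_k,\operatorname{avg}_iy^{i\star}\rangle\le p^\star$. ∎

The term $\Delta h$ arises because the weights of the quadratic in (8) change over time. This is why the root subtracts $\Delta\hat h$ from its score.

**Lemma IV.3.** For every $t$,

$$\max_s\sum_{k=1}^t\hat a_{k,s}\le\sum_{k=1}^t\langle\mu_k,\ a_k-(\Delta h)_k+\xi_k\rangle+2\beta\log S+4+\frac{\mathcal V_t+\mathcal Y_t}{100}-6\mathcal H_t .$$

*Proof.* Define

$$\gamma_k=(\Delta W)_k=\hat a_k-(\Delta\hat h)_k,\qquad r_k=\gamma_k-\hat a_{k-1},\qquad\mathcal R=\sum_{k=1}^t\|r_k\|^2_{\mu_k}.$$

For $k\ge1$ the vector $\nu_k=\mathrm{sm}(W_k)$ is proportional to $\mu_ke^{r_k/\beta}$, and $|r_k|\le6\le\beta$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathrm{KL}(\mu_k\|\nu_k)=\log\langle\mu_k,e^{r_k/\beta}\rangle-\langle\mu_k,r_k\rangle/\beta\le\|r_k\|^2_{\mu_k}/\beta^2.\tag{11}$$

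For $k\le0$ we have $\nu_k=\mu_k$.

Fix $s$ and let $u_k=W_{k,s}-\Phi(W_k)$. Then $u_k\le0$ and $u_0=-\beta\log S$. Apply (3) with $W=(\Pi W)_k+\hat a_{k-1}$, once with $W'=W_k$ and once with each $W'=W_{k-j}$. Subtracting the $\pi$-average of the latter identities from the former gives

$$\gamma_{k,s}=(\Delta u)_k+\langle\mu_k,\gamma_k\rangle+\beta\,\mathrm{KL}(\mu_k\|\nu_k)-\beta\sum_j\pi_j\mathrm{KL}(\mu_k\|\nu_{k-j}).$$

Moreover,

$$\mathrm{KL}(\mu_k\|\nu_l)\ge H(\mu_k,\nu_l)\ge\tfrac12H(\mu_k,\mu_l)-\mathrm{KL}(\mu_l\|\nu_l).$$

Sum over $k$, use (11), and apply Lemma II.1 to $u$ and to $\hat h$. This yields

$$\sum_k\hat a_{k,s}\le2+2\beta\log S+\sum_k\langle\mu_k,\gamma_k\rangle+\frac2\beta\mathcal R-\frac\beta2\mathcal H_t.\tag{12}$$

Next, $\gamma_k=a_k-(\Delta h)_k+\xi_k-(\Delta\zeta)_k$. With $w_k=-\langle\mu_k,\zeta_k\rangle\le1$ we have

$$-\langle\mu_k,(\Delta\zeta)_k\rangle=(\Delta w)_k+\sum_j\pi_j\langle\mu_k-\mu_{k-j},\zeta_{k-j}\rangle .$$

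Lemma II.1 and (2) with $\eta=1/500$ give

$$-\sum_k\langle\mu_k,(\Delta\zeta)_k\rangle\le2+\mathcal V_t/500+501\mathcal H_t.\tag{13}$$

It remains to bound $\mathcal R$. Split $r_k$ into six terms:

$$r_k=(a_k-a_{k-1})-(\Delta h)_k+\xi_k-\zeta_k-\xi_{k-1}+(\Pi\zeta)_k .$$

We sum their squared $\mu_k$-norms over $k$, using Jensen's inequality and $\pi_1\ge3/4$. The first term gives at most $\frac43\mathcal Y_t$. The second gives at most $\mathcal Y_t$, because $y\mapsto y^2/2$ is $1$-Lipschitz on $[0,1]$. The next two give $\mathcal V_t$ together. By (1), the last two give at most $2\mathcal V_t+(\frac{32}3+2)\mathcal H_t$. Multiplying the total by six,

$$\mathcal R\le14\mathcal Y_t+18\mathcal V_t+76\mathcal H_t .$$

Insert this and (13) into (12). With $\beta=5000$, the coefficient of $\mathcal Y_t$ is $0.0056$, that of $\mathcal V_t$ is $0.0092$, and that of $\mathcal H_t$ is below $-6$. ∎

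The next lemma explains the batch size. The variance of the estimates carries a factor $1/b$, while the long lags in $\mathcal Y_t$ have total weight $\theta=b/n$. These balance when $b$ is of order $\sqrt n$.

**Lemma IV.4.** For every bounded stopping time $\tau$,

$$\mathbb E\mathcal V_\tau\le25+24\,\mathbb E\mathcal Y_\tau+36\,\mathbb E\mathcal H_\tau .$$

*Proof.* If $b=n$ there is no noise. Assume $b<n$, so that $b\ge2\sqrt n$ and $b\theta\ge4$. The variance formula for sampling without replacement, with Jensen's inequality inside each group, gives

$$\mathbb E\big[\|\xi_k\|^2_{\mu_k}+\|\zeta_k\|^2_{\mu_k}\mid\mathcal F_{k-1}\big]\le\frac2{b_k}\operatorname{avg}_i\|y^i_k-z^i_{k-1}\|^2_{\mu_k}.\tag{14}$$

Let $k_0\ge2$ be the first index with $b_k=b$. The fewer than $\sqrt n$ earlier iterations contribute at most $2\sqrt n/b\le1$.

Fix a node and let $\varphi_k=(\sqrt{\mu_k}\,y_k,\sqrt{\mu_k})\in\mathbb R^{2S}$. These vectors are nonnegative and have squared Euclidean norm at most $2$. From

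$$\sqrt{\mu_k}y_k-\sqrt{\mu_l}y_l=\sqrt{\mu_k}(y_k-y_l)+(\sqrt{\mu_k}-\sqrt{\mu_l})y_l$$

we obtain

$$\tfrac12\|y_k-y_l\|^2_{\mu_k}\le\|\varphi_k-\varphi_l\|^2\le2\|y_k-y_l\|^2_{\mu_k}+3H(\mu_k,\mu_l).\tag{15}$$

Let $\psi_k$ be the value of $\varphi$ at the node's last activation up to time $k$, and let $\tilde\varphi_k$ be the running average in (4). Put

$$e_k=\|\psi_k-\tilde\varphi_k\|^2\le4,\qquad f_k=\|\varphi_k-\psi_{k-1}\|^2 .$$

For $k\ge k_0$, the indicator $\chi_k$ that the node is active has conditional mean $\theta$, and

$$\psi_k-\tilde\varphi_k=(1-\theta)(\psi_{k-1}-\tilde\varphi_{k-1})+(\chi_k-\theta)(\varphi_k-\psi_{k-1}).$$

Hence $\mathbb E[e_k\mid\mathcal F_{k-1}]=(1-\theta)^2e_{k-1}+\theta(1-\theta)f_k$.

The sums over $k$ below run over $k_0\le k\le\tau$. Since $\{\tau\ge k\}\in\mathcal F_{k-1}$ and $\sum_k(e_k-e_{k-1})\ge-4$, we get

$$\mathbb E\sum_ke_{k-1}\le\frac4\theta+\frac12\,\mathbb E\sum_kf_k .$$

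On the other hand, Young's and Jensen's inequalities, with $\pi_j\ge\theta^2(1-\theta)^{j-1}$, give

$$f_k\le\tfrac32e_{k-1}+3\|\varphi_k-\tilde\varphi_{k-1}\|^2\le\tfrac32e_{k-1}+\frac3\theta\sum_j\pi_j\|\varphi_k-\varphi_{k-j}\|^2 .$$

Combine the last two displays, average over the nodes, and use the right side of (15):

$$\operatorname{avg}_i\mathbb E\sum_kf^i_k\le\frac{24+24\,\mathbb E\mathcal Y_\tau+36\,\mathbb E\mathcal H_\tau}\theta .$$

By the left side of (15), the bound in (14) is at most $\frac4b\operatorname{avg}_if^i_k$. Since $b\theta\ge4$, the lemma follows. ∎

These four lemmas give the main result.

**Theorem IV.5.** Let $C=21000$. For every instance of (5) and every group size $c$, Sampled Min-Max Pricing has the following properties.

**(a)** For every $t\ge1$ the output is feasible, $P^\star\le P(x(t))\le\sum_i\rho^i(t)$, and

$$\mathbb E\Big[\sum_{i=1}^N\rho^i(t)\Big]-P^\star\le\frac{CNR\log S}t .$$

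**(b)** For every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\sum_{i=1}^N\rho^i(t)-P^\star\le\frac{CNR\log S}{\delta\,t}\qquad\text{for all }t\ge1 .$$

In particular, almost surely $\sum_i\rho^i(t)=P^\star+O(1/t)$ and every limit point of $x(t)$ solves (5).

**(c)** Running $t$ iterations and one output step takes $O(Dt)$ rounds,

$$O\big(N\log N+t\sqrt{Nc}\big)\ \text{local solves, and}\quad O\big((1+D/c)(N\log N+t\sqrt{Nc})\big)\ \text{messages},$$

each message consisting of $O(S)$ numbers.

*Proof.* Lemmas IV.2 and IV.3 give, on every sample path,

$$G_t\le2\beta\log S+5+\sum_{k=1}^t\langle\mu_k,\xi_k\rangle+\frac{\mathcal V_t-24\mathcal Y_t}{100}-\mathcal H_t .$$

The sum is a martingale with bounded increments. By Lemma IV.4, every bounded stopping time $\tau\ge1$ satisfies

$$\mathbb EG_\tau\le2\beta\log S+6\le\tfrac C2\log S .$$

Take $\tau=t$, apply Lemma IV.1 with $nc<2N$, and restore the scale $R$. Together with (7) this proves (a).

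For (b), let $\tau$ be the first time at which $G_t>C\log S/(2\delta)$, truncated at $T$. Lemma IV.1 shows that $G_t\ge0$. By Markov's inequality the threshold is crossed by time $T$ with probability at most $\delta$. Let $T\to\infty$. The almost sure rate follows by letting $\delta\to0$. The claim on limit points follows from (7), since $P$ is continuous and each $X_i$ is closed.

For (c), each iteration and the output step make one pass down and one pass up a tree of height at most $D$. The number of group activations is

$$\sum_{k\le t}b_k\le2n(1+\log n)+3t\sqrt n,$$

and each costs at most $c$ local solves. In preorder, an ancestor of a group member either belongs to the group or is an ancestor of its first member. So at most $c+D$ edges connect a group to the root, and each carries two messages. The output step adds $N$ solves and $O(N)$ messages. ∎

**Remark IV.6 (finite precision).** Let $\eta_k$ be the largest power of two not exceeding $1/(100Sk^3)$. Round the broadcast copies of $M_k$ and $\mu_k$ up to multiples of $\eta_k$, and round the responses up in the same way. The responses remain in $Y_i$. Since $\|M_k\|_1\le k$, the optimality condition is violated by at most $(2S+k+2)\eta_k\le\delta_k$, so (10) holds. Theorem IV.5 therefore holds with $O(\log(NSt))$ bits per transmitted number. In the output step it suffices to round $\bar y^i(t)$ up to the grid $\eta_t$, which adds at most $NR\eta_t$ to the error and is absorbed by the slack in $C$.

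## V. Lower Bounds

The instances below have $g_{is}(x)=x$ and polytopes $X_i\subset[0,R]^S$. This is the form of the demand side management example in [1], although our polytopes do not come from a thermal model. Auxiliary notation is local to this section.

An algorithm runs in synchronous rounds. The nodes know the graph and share random bits. In each round a node may send one message to each neighbor or remain silent. A *local solve* is any access of a node to its data. It returns an arbitrary function of the data and of everything the node has seen. The final choice of $x^i\in X_i$ is free, and costs are counted in the worst case.

We call an algorithm *admissible* if it runs for at most $\Lambda=\exp(S^{1/4})$ rounds and if each message and each result of a local solve has at most $\Lambda$ bits. Some limit of this kind is needed, since otherwise one message, or its timing, could encode a whole input.

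### A. A path hidden among the players

Take $n\ge2$ players and a prime $q\ge n$. Let $\mathcal C\subset\mathbb F_q^n$ consist of the values, at $n$ distinct points, of the polynomials of degree at most $\lfloor n/2\rfloor$. Any $\lfloor n/2\rfloor+1$ symbols of a uniform codeword are independent and uniform. Two distinct codewords agree in at most $n/2$ positions.

A *path* is a sequence $v=(v_1,\dots,v_d)\in\mathcal C^d$. Player $j$ holds a *table* $f_j$, which assigns a symbol of $\mathbb F_q$ to every sequence of fewer than $d$ codewords. The path $v$ is *consistent* with $f_j$ if $f_j(v_{<r})=v_{r,j}$ for all $r$.

In the *game of depth $d$*, a path $v$ is drawn uniformly and every table is made consistent with it. All remaining entries are independent and uniform.

The first lemma turns paths into load profiles.

**Lemma V.1.** Let $K,L$ be positive integers, $d=KL$, and $S\ge5000\cdot6^LK^2n^2d\log q$. There are vectors $y_j(v)\in[-1,1]^S$ and probability vectors $\mu_v$ such that:

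1. $\sum_jy_j(v)=0$ and $\langle\mu_v,y_j(v)\rangle=0$;
2. if $v\ne v'$ are consistent with a common table $f_j$, then $\langle\mu_v,y_j(v')\rangle\ge\delta:=1/(28K\sqrt n)$.

*Proof.* Split the levels $1,\dots,d$ into $K$ consecutive blocks of length $L$. A *draw* consists of a uniform block and independent uniform signs $\sigma(u)$ and $\xi_j(u,a)$, for all prefixes $u$, players $j$ and symbols $a$. Put

$$\sigma_r(v)=\sigma(v_{\le r}),\qquad\xi_{rj}(v)=\xi_j(v_{<r},v_{r,j}),\qquad\tau_r(v)=\operatorname{sign}\sum_j\xi_{rj}(v)\in\{-1,0,1\}.$$

The *signature* of $v$ is the list $(\sigma_r(v),\tau_r(v))$ over the levels of the chosen block.

Take $J$ independent draws. Use one time slot for each draw and each of the $6^L$ possible lists $(\sigma_r,\tau_r)$. In such a slot, let $r$ be the first level of the block with $\sigma_r(v')\ne\sigma_r$, and give $y_j(v')$ the value

$$\frac{\tau_r}2\Big(\xi_{rj}(v')-\frac1n\sum_l\xi_{rl}(v')\Big).$$

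The value is zero if there is no such level, and it is zero in unused slots. For each draw, let $\mu_v$ put mass $1/J$ on the slot carrying the signature of $v$. Property 1 is immediate.

For property 2, let $r_0$ be the first level at which $v$ and $v'$ differ. Consistency gives $v_{r_0,j}=v'_{r_0,j}$. We compute the mean contribution of one draw according to the value of $r$.

The case $r<r_0$ cannot occur. For $r>r_0$, the signs $\xi_{rl}(v')$ belong to a prefix different from $v_{<r}$. They are independent of the block, of $\sigma$ and of $\tau_r(v)$, so this case contributes zero.

The case $r=r_0$ has probability $1/(2K)$, independently of the signs $\xi$. Here $\mathbb E[\tau_{r_0}(v)\xi_{r_0l}(v')]$ is zero if $v_{r_0,l}\ne v'_{r_0,l}$. Otherwise it equals

$$\alpha=\frac1n\mathbb E\Big|\sum_l\xi_{r_0l}(v)\Big|\ge\frac1{\sqrt{3n}},$$

by the inequality $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$. The two codewords agree at position $j$ and in at most half of all positions. The mean contribution is therefore at least $\alpha/(8K)\ge2\delta$.

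By Hoeffding's inequality, a given triple $(v,v',j)$ violates property 2 with probability at most $e^{-J\delta^2/2}$. There are at most $q^{3nd}$ triples. So a suitable choice of draws exists with

$$J=\lfloor6nd\,\delta^{-2}\log q\rfloor+1\le5000K^2n^2d\log q .\qquad∎$$

A *protocol* is a fixed sequence of speakers who write on a public board. Each speech is a function of the speaker's table and the board, with values in a fixed alphabet. The protocol has *size* $B\ge1$ if the product of the alphabet sizes is at most $e^B$.

**Lemma V.2.** Consider a protocol of size $B$ with at most $(d-1)\lfloor n/2\rfloor$ speeches. In the game of depth $d$, any fixed player guesses $v$ from the board and its own table with probability at most $d\sqrt{B/q}$.

*Proof.* We use induction on $d$. For $d=1$ the player sees one symbol, which leaves at least $q$ equally likely codewords.

For $d>1$, let $\Gamma$ be the first $\lfloor n/2\rfloor$ speeches, or all of them if there are fewer. Let $A$ be the set of their speakers. For $u\in\mathcal C$, let $F^u$ be the $n$ subtables below the prefix $u$, and let $F^u_A$ be those held by $A$.

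Since $|A|\le n/2$, induction on the depth shows that the tables of $A$ in any game are jointly uniform. Hence the $F_A^u$ are independent and uniform, and they are jointly independent of $v_1$. The variable $\Gamma$ is a function of these subtables and of the symbols $v_{1,A}$.

Given $v_{1,A}$, the codeword $v_1$ is uniform over at least $q$ values and is independent of $(\Gamma,(F^u_A)_u)$. Independence of the subtables gives $\sum_uI(F^u_A;\Gamma\mid v_{1,A})\le B$. Therefore

$$I(F_A^{v_1};\,v_1,\Gamma)=I(F_A^{v_1};\Gamma\mid v_1)\le B/q .$$

The pair $Z=(v_{>1},F^{v_1})$ is a game of depth $d-1$, and $(v_1,\Gamma)$ depends on $Z$ only through $F_A^{v_1}$. By Pinsker's inequality, the joint law of $Z$ and $(v_1,\Gamma)$ is within total variation distance $\sqrt{B/q}$ of the product of its marginals.

Each value of $\Gamma$ defines a product set of tables. Thus, given $(Z,v_1,\Gamma)$, the remaining parts of the $n$ tables are independent. The law of the $j$-th part depends only on $(v_1,\Gamma,F_j^{v_1})$.

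Players holding a game of depth $d-1$ can now proceed as follows. They sample $(v_1,\Gamma)$ publicly from its marginal law. They complete their tables privately from the laws just described, or arbitrarily if this is impossible. They then run the remaining speeches. This loses at most $\sqrt{B/q}$ in success probability. Fixing the random choices and applying the induction hypothesis finishes the proof. ∎

### B. From networks to protocols

Let $V_1,\dots,V_n$ be disjoint sets of nodes. Suppose that the data of the nodes in $V_j$ are determined by $f_j$ and that all other nodes have fixed data.

A family of protocols *covers* a deterministic algorithm if, for every input, at least one member lets each player $j$ recover the outputs of $V_j$. The recovery rule is fixed for each member and uses only the board and $f_j$.

**Lemma V.3.** Consider a deterministic admissible algorithm, and let $m\ge1$.

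1. Suppose that $V_j=\{j\}$ for $j=1,\dots,N$ and that the algorithm makes at most $m$ local solves. Then it is covered by protocols with at most $m$ speeches.
2. Let $U_j$ be the set of nodes at distance less than $\ell$ from $V_j$, and suppose that these sets are disjoint. If the algorithm uses at most $T$ rounds and $m$ messages, it is covered by protocols with at most $\min\{m,nT\}/\ell$ speeches.

In both cases at most $(1+N^2\Lambda)^m$ protocols are needed, each of size $(\Lambda+1)m$.

*Proof.* For part 1, take one protocol for each possible sequence of solving nodes, and write the results of the solves on the board. The rest of the execution can be simulated publicly.

For part 2, a *pattern* is a set of at most $m$ triples (round, sender, receiver) along edges, with rounds at most $T$. For each pattern, modify the algorithm to send exactly those messages, inserting empty ones and suppressing others as needed. On inputs whose execution has that pattern, nothing changes. It suffices to simulate each modified algorithm.

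A *chain* is a sequence of messages of the pattern in strictly increasing rounds, each sent by the receiver of the preceding one. For player $j$ put $t_0=0$. Let $t_{a+1}$ be the first round in which a chain that starts in $V_j$ after round $t_a$ leaves $U_j$. In round $t_{a+1}$, player $j$ writes all messages sent by $V_j$ during $(t_a,t_{a+1}]$. The order of the speakers depends only on the pattern.

The content of a message received in $V_j$ is determined by the messages sent from $\bigcup_lV_l$ that are linked to it by a chain. Those sent from $V_j$ are known to player $j$, by induction on the round. A chain from $V_l$ to $V_j$, with $l\ne j$, leaves $U_l$, so its first message is on the board by the round in which the chain arrives. Hence player $j$ can simulate $V_j$ throughout, including its outputs.

Each interval $(t_a,t_{a+1}]$ contains a chain of at least $\ell$ messages sent from $U_j$, and so lasts at least $\ell$ rounds. The sets $U_j$ are disjoint, so different speeches are charged to different messages. This gives both bounds on the number of speeches. ∎

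**Theorem V.4.** There is an absolute constant $\kappa>0$ with the following property. Let $0<\varepsilon\le\kappa/\sqrt N$ and $S\ge\varepsilon^{-30}$. Consider admissible algorithms that guarantee $\mathbb EP(x)-P^\star\le\varepsilon NR$ on every instance.

**(a)** On every graph, such an algorithm needs at least $\kappa\sqrt N\,\varepsilon^{-1}\log S$ local solves.

**(b)** For every integer $D$ with $4\le D<N$, there is a tree with $N$ nodes and diameter at most $D$ on which such an algorithm needs at least $\kappa D\varepsilon^{-1}\log S$ rounds and at least $\kappa\sqrt{ND}\,\varepsilon^{-1}\log S$ messages.

*Proof.* For (b), let $\ell=\lfloor D/4\rfloor$ and $p=\lfloor(N-1)/(2\ell)\rfloor\ge2$. Attach $p$ legs of $2\ell$ nodes to a center, and put any remaining nodes on one shorter leg. For each resource we choose $n$ sets $V_j$ of $c$ nodes and a budget, as follows.

| Resource | Sets $V_j$ | $n$ | $c\sqrt n$ | Budget |
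|---|---|---|---|---|
| Local solves | single nodes | $N$ | $\sqrt N$ | $(d-1)\lfloor n/2\rfloor$ |
| Messages | outer half of one leg | $p$ | $\Theta(\sqrt{ND})$ | $\ell(d-1)\lfloor n/2\rfloor$ |
| Rounds | outer halves of $\lfloor p/2\rfloor$ legs | $2$ | $\Theta(N)$ | $\ell(d-1)/2$ |

Here

$$K=\Big\lfloor\frac{c\sqrt n}{113\,\varepsilon N}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log S}8\Big\rfloor,\qquad d=KL .$$

For small $\kappa$ we have $1\le K\le1/\varepsilon$ and $L\ge2$. Each budget is then at least an absolute constant times the order claimed in the theorem. Suppose that an algorithm stays within one of the budgets. We show that its error exceeds $\varepsilon NR$ on some instance.

The number of solves in the first row, and of messages in the other two, is at most $m=N^3d\le\varepsilon^{-7}\log S$. For any fixed value of the random bits, Lemma V.3 covers the algorithm by at most $Q=(1+N^2\Lambda)^m$ protocols. Each has size $B=(\Lambda+1)m$ and at most $(d-1)\lfloor n/2\rfloor$ speeches.

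Let $q$ be the least prime that is at least $4Q^2d^2B$. Then $q\ge n$, and $\log q=O(\varepsilon^{-7}S^{1/4}\log S)$ by Bertrand's postulate. Since $6^L\le S^{0.23}$, the number of slots required by Lemma V.1 is

$$O\big(\varepsilon^{-14}S^{0.48}\log^2S\big)=O\big(S^{0.95}\log^2S\big).$$

This is at most $S$ for small $\kappa$, because $S\ge\kappa^{-30}$.

Draw a game of depth $d$. Give each node $i\in V_j$ the polytope

$$X_i=\operatorname{conv}\Big\{\tfrac R2\big(\mathbf 1+y_j(v')\big):\ v'\text{ is consistent with }f_j\Big\},$$

and give all other nodes the set $\{0\}$. If every node of $\bigcup_jV_j$ chooses the true path $v$, the total load is constant. Hence $P^\star\le cnR/2$.

Write each output $x^i$ as a convex combination indexed by the consistent paths, using a fixed rule that depends on $x^i$ and $f_j$. Let $w_i$ be the weight of the true path. Player $j$ can guess a path according to these weights. Applying Lemma V.2 to each protocol of the cover gives

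$$\mathbb Ew_i\le Qd\sqrt{B/q}\le\tfrac12 .$$

By Lemma V.1,

$$P(x)\ge\Big\langle\mu_v,\sum_ix^i\Big\rangle\ge\frac{cnR}2+\frac{R\delta}2\sum_{i\in\bigcup_jV_j}(1-w_i).$$

The error, averaged over the game, is therefore at least

$$\frac{R\delta cn}4=\frac{Rc\sqrt n}{112K}>\varepsilon NR .$$

The distribution of the instance does not depend on the algorithm's random bits. Averaging over those bits shows that some fixed instance violates the guarantee. ∎

**Remark V.5.** In the range of Theorem V.4 we have $N\log N\le\sqrt N\,\varepsilon^{-1}\log S$, and the rounded algorithm of Remark IV.6 is admissible. Run it for $t=\lceil C\varepsilon^{-1}\log S\rceil$ iterations. With $c=1$ it meets the lower bounds on rounds and local solves simultaneously. With $c=D$ it meets those on rounds and messages simultaneously. For bounded $D$ it meets all three. In each case the gap is an absolute constant.

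## VI. Conclusions

For the whole class of problems in [1], the sum of the local costs can be driven to the optimum at the rate $O(NR\log S/t)$ with only $O(\sqrt N)$ local solves per iteration after start-up, and all limit points remain optimal almost surely. For long horizons and high accuracy, the worst-case numbers of rounds, local solves and messages are determined up to absolute constants. Minimizing the number of rounds does not conflict with minimizing either of the other two.

We have not shown that a single run can minimize both local solves and messages when $D$ is large. Whether the same guarantees can be reached without a spanning tree is also left open.
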